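# Which Neighborhood Structures Make Unimodal Interval Probability Problems NP-Hard: A Dichotomy for Induced-Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Checking whether a unimodal distribution can satisfy given linear constraints is easy for $n$ points on a line, where $n$ linear programs suffice. Berleant, Kosheleva, Kreinovich, and Nguyen showed that it is NP-hard on a two-dimensional grid. We determine how far this hardness extends when neighbors are described by an arbitrary connected graph.

We introduce a graph parameter $\kappa$, the fork number. The number of linear programs needed to describe all unimodal distributions on an $n$-vertex graph lies between $2^{\kappa}$ and $n^{O(\kappa)+1}$, and both bounds are tight up to constant factors in the exponent. For every class of connected graphs closed under discarding values and merging neighboring values, this yields a dichotomy. Either polynomially many linear programs suffice and can be listed in polynomial time, or the problem is strongly NP-complete. For arbitrary classes, we characterize quasi-polynomial solvability, assuming a non-uniform exponential time hypothesis.

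## 1 Introduction

**What is known.** Interval bounds on moments and on probabilities of events are linear constraints, so linear programming (LP) can check their consistency. Unimodality is not a convex condition, so it requires a case analysis.

On a line, the cases are the $n$ positions of the mode. The same holds on a tree, where a unimodal function is non-increasing away from its mode; see, e.g., [4]. In contrast, Berleant, Kosheleva, Kreinovich, and Nguyen [6] proved that the problem is NP-hard already on $2\times n$ grids, both for unimodality and for strict unimodality. They reduce from the partition problem, which gives weak NP-hardness.

**A natural question.** The definition of unimodality in [6] depends only on which values are neighbors. It therefore applies equally to directions on a circle, regions on a map, or states of a network. For which neighborhood graphs is the problem hard? When it is easy, is this always because a short case analysis exists?

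Standard width parameters do not decide this. We will see that the problem is hard for 4-cycles glued at one vertex, and easy for all graphs whose vertices can be split into two cliques.

**What we prove.** Let $\lambda(G)$ be the least number of convex sets whose union is the set of unimodal distributions on a connected graph $G$ with $n$ vertices. We define a combinatorial parameter $\kappa(G)$ and obtain the following results.

- Without any complexity assumption, $2^{\kappa(G)}\le\lambda(G)\le n^{O(\kappa(G))+1}$. The upper bound is algorithmic, and neither exponent can be improved by more than a constant factor (Theorems 1–3).
- On a class closed under induced minors, the problem is polynomial if $\kappa$ is bounded, and strongly NP-complete otherwise (Theorem 4). So on such classes, unless P=NP, a polynomial algorithm exists only when a polynomial case analysis exists.
- Under a non-uniform exponential time hypothesis, the quasi-polynomial analogue of the last statement holds for every class (Theorem 5).
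- The NP-hardness half of the dichotomy also holds for strict unimodality. The polynomial half does not, unless P=NP (Theorem 6).

As in [6], arbitrary linear constraints are allowed throughout.

*Comments.*

- The closest result is that of [6]; we know of no earlier classification for this problem. Assif and Baryshnikov [2] prove NP-hardness on graphs for a different task, decomposing a given function into functions with contractible level sets.
- Similar in spirit are the bound on the number of maximal independent sets in terms of induced matchings [3], and the dichotomy for minimal separators in [11].
- Three ingredients are borrowed. First neighbors in a graph search are standard; see [5]. Bounding the number of convex pieces by examining midpoints is also standard; see [9, 10]. Lemma 5 uses the polynomial method in the way Alon [1] used it for neighborly boxes. Polynomial bounds on the number of induced paths, under a different hypothesis, appear in [12].

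## 2 Many Forks Require Many Linear Programs

Unless stated otherwise, $G=(V,E)$ is a finite, simple, connected graph, and $n=|V|$. A vertex set is *connected* if it induces a connected graph.

**Definition 1** *Let $p$ be a probability distribution on $V$.*

- *It is* unimodal *if every non-empty level set $\{v:p(v)\ge h\}$ is connected.*
- *A* mode *is a vertex $v$ with $p(v)>0$ and $p(v)\ge p(u)$ for all neighbors $u$ of $v$. The distribution is* strictly unimodal *if it has exactly one mode.*
- *In the* unimodal interval probability problem*, we are given $G$ and finitely many rational constraints $\underline b\le\sum_v b_v\,p(v)\le\overline b$. We must decide whether some unimodal $p$ satisfies them. The* strict problem *asks for a strictly unimodal $p$.*

*Comment.* In [6], unimodality means that there is exactly one mode set, i.e., one connected plateau all of whose outside neighbors are lower. The two definitions agree: every component of a level set contains a mode set, and a mode set of height $h$ is a component of $\{p\ge h\}$. Strict unimodality implies unimodality.

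**Definition 2**

- *A* search order *is a linear order $\prec$ on $V$ in which every vertex except the first one, the* root $r$*, has an earlier neighbor. For $v\ne r$, we denote the earliest neighbor of $v$ by $f(v)$.*
- *A rooted spanning tree $T$* agrees *with $\prec$ if every parent precedes its children.*
- *$P(T)$ is the polytope of distributions $p$ with $p(u)\ge p(v)$ whenever $u$ is the parent of $v$ in $T$.*

A search order of a connected set can be extended to a search order of any larger connected set. This does not change $f$ on the smaller set.

**Lemma 1** *Suppose that every search order agrees with some tree in a family $\mathcal T$. Then the set of unimodal distributions is $\bigcup_{T\in\mathcal T}P(T)$.*

**Proof.** The non-empty level sets of $p\in P(T)$ are subtrees of $T$, so they are connected. Conversely, let $p$ be unimodal. Extending a search order from each level set to the next, we get a search order along which $p$ is non-increasing. Then $p\in P(T)$ for every $T$ that agrees with this order. ∎

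In particular, the problem is in NP: we guess $T$ and solve an LP problem.

**Definition 3** *Fix a search order with root $r$.*

- *A* fork *is a pair $(s,x)$ of adjacent vertices, both different from $r$, such that*
$$f(s)\prec f(x)\prec s.$$
- *Forks $(s_1,x_1),\dots,(s_k,x_k)$ form a* fork sequence *if $f(x_1)\preceq\dots\preceq f(x_k)$ and, for all $i<j$, the vertex $x_j$ is adjacent to neither $s_i$ nor $x_i$.*
- *The sequence is* clean *if $s_i$ and $x_j$ are non-adjacent whenever $i\neq j$ and $f(x_i)=f(x_j)$.*

*Let $\kappa(G,r)$ be the largest length of a fork sequence over all search orders with root $r$. The* fork number *is $\kappa(G)=\max_r\kappa(G,r)$.*

*Comment.* In a fork, the search could have reached $x$ through $s$, but took another route. The $2k$ vertices of a fork sequence are distinct, by the non-adjacency conditions. The set $\{r,x_1,\dots,x_k\}$ is independent, and no edge $s_jx_j$ belongs to the spanning tree defined by $f$. Hence
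$$\kappa(G)\le\alpha(G)-1,\qquad \kappa(G)\le |E|-n+1,\tag{1}$$
where $\alpha(G)$ is the independence number.

The following structure is a convenient source of forks.

**Definition 4** *A* diamond chain *of length $k$ consists of connected sets $R_1,\dots,R_k$ and, for each $j$, three distinct vertices $a_j,b_j,x_j\notin R_j$ such that:*

- *each of $a_j,b_j$ is adjacent to $x_j$ and has a neighbor in $R_j$;*
- *$x_j$ has no neighbor in $R_j$;*
- *for $j<k$, the set $R_j^+=R_j\cup\{a_j,b_j,x_j\}$ is contained in $R_{j+1}$.*

**Lemma 2** *A diamond chain of length $k$ gives a clean fork sequence of length $k$, with any vertex of $R_1$ as the root.*

**Proof.** Search $R_1$, then list $b_1,a_1,x_1$, then search the rest of $R_2$, and so on. Then $f(x_j)=b_j$ and $f(a_j)\in R_j$, so the pairs $(a_j,x_j)$ form the required sequence. ∎

**Theorem 1** *For every $G$, we have $\lambda(G)\ge2^{\kappa(G)}$.*

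*Moreover, suppose we are given a search order, a fork sequence of length $k$, and a 3-CNF formula with $k$ variables. In polynomial time, we can construct linear constraints that have a strictly unimodal solution if the formula is satisfiable, and no unimodal solution otherwise. If the sequence is clean, the coefficients can be taken to be integers bounded by a polynomial in $n$.*

**Proof of Theorem 1.** Let $g$ take the values $n,n-1,\dots,1$ along the search order. Put $h_j=g(f(x_j))$ and $\varepsilon_j=12^{-j}$. For $t\in[0,1]^k$, define
$$g_t(x_j)=h_j+\varepsilon_j(6t_j-1),\qquad g_t(s_j)=h_j-1+(1+6\varepsilon_j)\,t_j.$$
Call all other vertices *unmodified*, and put $g_t=g$ on them. Since $x_j$ and $s_j$ come after $f(x_j)$, we have $g_t\ge g>0$ everywhere.

*Claim A. If $t\in\{0,1\}^k$, then $r$ is the only mode of $g_t$.*

It suffices to find a strictly higher neighbor for each $v\ne r$.

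- For unmodified $v$, take $f(v)$.
- For $s_j$, take $f(s_j)$. Its value is at least $h_j+1$, while $g_t(s_j)\le h_j+1/2$.
- For $x_j$, take $f(x_j)$ if $t_j=0$, and $s_j$ if $t_j=1$.

*Claim B. If $t_j\in[1/3,2/3]$ for some $j$, then $g_t$ has a disconnected level set.*

Here $h_j+\varepsilon_j\le g_t(x_j)<h_j+1\le g_t(r)$. Every neighbor of $x_j$ is strictly lower than $x_j$:

- an unmodified neighbor has value at most $h_j$;
- $g_t(s_j)\le h_j-1/3+4\varepsilon_j\le h_j$;
- any other neighbor is $s_i$ with $i>j$, and $g_t(s_i)\le h_i+6\varepsilon_i\le h_j+\varepsilon_j/2$.

So the level set at height $g_t(x_j)$ contains $r$ and has $x_j$ as an isolated vertex.

For a clean sequence, the third case has $h_i\le h_j-1$. Both claims then also hold with all $\varepsilon_j=1/12$, and we use these values instead.

*The lower bound.* Normalize the $2^k$ functions $g_t$ with $t\in\{0,1\}^k$. By Claim A, they are unimodal. For $t\ne t'$, the segment between the two distributions contains the normalization of $g_{(t+t')/2}$, which is not unimodal by Claim B. So no convex set of unimodal distributions contains two of them.

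*The constraints.* Consider the linear forms
$$z=\frac{p(r)}n,\qquad \tau_j=\frac{p(x_j)-(h_j-\varepsilon_j)z}{6\varepsilon_j}.$$
We require that:

- $p(v)=g(v)z$ for every unmodified $v$;
- $p(s_j)=(h_j-1)z+(1+6\varepsilon_j)\tau_j$ and $0\le\tau_j\le z$ for every $j$;
- for each clause, the terms $\tau_j$ for its positive literals and $z-\tau_j$ for its negative literals add up to at least $z$.

The value $z=0$ would force $p=0$. So the first two groups say exactly that $p$ is the normalization of $g_t$ for $t=\tau/z\in[0,1]^k$. In the clean case, clearing denominators gives polynomially bounded integers.

*"If" part.* A satisfying assignment $t$ gives a solution, which is strictly unimodal by Claim A.

*"Only if" part.* In a unimodal solution, no $t_j$ lies in $[1/3,2/3]$. Each clause has a literal whose value, $t_j$ or $1-t_j$, is at least $1/3$ and therefore exceeds $2/3$. So rounding $t$ satisfies the formula. ∎

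*Comment.* Consider the $n_1\times n_2$ grid of [6], in which diagonal points are also neighbors, with $n_1\ge2$ and $n_2\ge3$. Start with the first column, and add the strips formed by rows $3i-2$ and $3i-1$ one after another, each from left to right. The points $(3i-2,2l)$, $(3i-1,2l)$, $(3i-2,2l+1)$ serve as $a,b,x$ in a diamond chain. Thus
$$\kappa\ge\left\lfloor \frac{n_1+1}3\right\rfloor\cdot\left\lfloor\frac{n_2-1}2\right\rfloor.$$
There are at most $n\cdot 8^n$ rooted spanning trees, so $\lambda=2^{\Theta(n_1n_2)}$.

## 3 Few Forks Require Few Linear Programs

We now show that forks are the only obstacle to a short case analysis.

**Theorem 2** *There is an absolute constant $C$ with the following property. Given $G$, we can list, in time $n^{O(\kappa(G)+1)}$, at most $n^{C\kappa(G)+1}$ rooted spanning trees such that every search order agrees with one of them.*

*Hence $\lambda(G)\le n^{C\kappa(G)+1}$. The consistency of linear constraints under unimodality, and the exact bounds on any linear characteristic, can be found by LP over these polytopes.*

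Below, ETH denotes the exponential time hypothesis [8], and $L$ denotes the length of the input.

**Theorem 3** *Let $G$ consist of $k$ cycles of length $2\ell\ge4$ glued at one vertex. Then $\kappa(G)=k$ and $\ell^k\le\lambda(G)\le n(2\ell)^k$. Under ETH, no algorithm solves the problem on these graphs in time $\varphi(k)L^{o(k)}$ with $\varphi$ computable.*

*Comment.* For $\ell=2$ we get $\lambda=2^{\Theta(\kappa)}$, and for $\ell\ge2k$ we get $\lambda\ge n^{\kappa/2}$. So the exponents in Theorems 1 and 2 have the right order.

The proof of Theorem 2 uses four lemmas. Lemma 3 produces forks. Lemma 4 finds, for each search order, a tree with few leaves that offers every non-root vertex an earlier neighbor. Lemma 5 lets us count such trees. Lemma 6 shows that a short record tells us how to attach the remaining vertices.

**Lemma 3** *Let $H$ be a connected graph, and let $\rho$ be a list of distinct vertices beginning with $r$. Let $s_1,\dots,s_q\ne r$ be distinct entries of $\rho$, and let $x_1,\dots,x_q$ be pairwise non-adjacent vertices outside $\rho$. Assume that:*

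1. *each entry other than $r$ has an earlier neighbor in $\rho$ that is not one of the $s_j$;*
2. *$s_j$ is the first neighbor of $x_j$ in $\rho$;*
3. *$x_j$ is joined to $r$ by a path in $H-s_j$.*

*Then, for some $J$ with $|J|\ge q/3$, the pairs $(s_j,x_j)$, $j\in J$, can be arranged into a fork sequence of a search order of $H$. This order begins with $\rho\setminus S$, where $S=\{s_j:j\in J\}$.*

**Proof.** If $x_j$ has a second neighbor in $\rho$, call it $c_j$. Otherwise, follow the path of assumption 3 from $x_j$, and let $c_j$ be the first vertex of $\rho$ that we meet. In both cases $c_j\ne s_j$, and $x_j$ is joined to $c_j$ by a path with no other vertex in $\rho$.

Join the indices $j$ and $i$ if $c_j=s_i$. Every subgraph of this auxiliary graph has at most as many edges as vertices, so the graph is 3-colorable. Let $J$ be a largest color class. Then $c_j\notin S$ for $j\in J$.

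By assumption 1, the list $\rho\setminus S$ is a search order of its vertex set. The component of $H-S$ containing it also contains all $x_j$ with $j\in J$. Extend the order first to this component, and then to $H$. For $j\in J$, we get $f(x_j)\prec x_j\prec s_j$.

If $x_j$ has a second neighbor in $\rho$, then $f(x_j)=c_j$. Otherwise, $f(x_j)$ is outside $\rho$. In either case,
$$f(x_j)\text{ comes after every vertex of }\rho\setminus S\text{ that precedes }s_j\text{ in }\rho.\tag{2}$$
By assumption 1, this gives $f(s_j)\prec f(x_j)$. So $(s_j,x_j)$ is a fork.

Finally, suppose that $s_j$ is adjacent to $x_i$ for distinct $i,j\in J$. Then $x_i$ has a second neighbor $c_i$ in $\rho$. Since $c_i\notin S$, it strictly precedes $s_j$ in $\rho$. By (2), $f(x_i)=c_i\prec f(x_j)$. Therefore, sorting the forks by $f(x_j)$ gives a fork sequence. ∎

**Definition 5** *A* skeleton *with root $r$ is a family of disjoint directed paths that can be built from the one-vertex path $r$ by steps of two kinds:*

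- *extend a path by a new vertex whose only neighbor among the vertices already present is the last vertex of that path;*
- *start a new path with a new vertex that has a neighbor among the vertices already present.*

If we delete the first vertex of each path of a skeleton, the remaining *tails* are induced paths with no edges between them.

**Lemma 4** *Let $G$ have no cut vertex, let $\prec$ be a search order with root $r$, and let $k=\kappa(G,r)$. Then there is a set $D\ni r$ such that:*

- *every vertex other than $r$ has an earlier neighbor in $D$;*
- *$D$ consists of a skeleton with at most $9k+1$ paths, and at most $6k$ further vertices;*
- *$D$ has a spanning tree rooted at $r$, in which parents precede children, which contains all arcs of the skeleton, and which has at most $12k$ leaves other than $r$.*

**Proof.** Since there is no cut vertex, assumption 3 of Lemma 3 holds automatically.

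*First stage.* Choose an independent set $I$ greedily along $\prec$. Then $r\in I$, and every vertex outside $I$ has an earlier neighbor in $I$. Let $D_1\ni r$ be inclusion-minimal such that every vertex of $(D_1\cup I)\setminus\{r\}$ has an earlier neighbor in $D_1$.

By minimality, each $s\in D_1\setminus\{r\}$ is the only earlier neighbor in $D_1$ of some vertex $w(s)\in D_1\cup I$. Choose $w(s)\in D_1$ whenever possible. The map $w$ is injective. So the arcs $s\to w(s)$ inside $D_1$ split $D_1\setminus\{r\}$ into some number $q$ of increasing paths. Together with the one-vertex path $r$, they form a skeleton.

Let $s_1,\dots,s_q$ be the last vertices of these $q$ paths, and put $x_j=w(s_j)\in I\setminus D_1$. Suppose that all earlier neighbors in $D_1$ of some $v\in D_1\setminus\{r\}$ are among the $s_j$. Then $v$ is the first vertex of a path. By our preference in choosing $w$, it has at least two such neighbors. Join the indices of two of them.

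This gives a graph with $q$ vertices and at most $q$ edges. By Turán's bound, it has an independent set of size at least $q/3$. Lemma 3 applies to the corresponding pairs $(s_j,x_j)$, with $\rho$ listing $D_1$ in the order $\prec$. Hence $q\le9k$.

*Second stage.* Start with $D=D_1$. As long as some vertex other than $r$ has no earlier neighbor in $D$, let $x'_t$ be the first such vertex. It lies outside $D\cup I$, so it has an earlier neighbor $s'_t\in I\setminus D$. Add both vertices to $D$.

We have $x'_1\prec x'_2\prec\cdots$, so $x'_t$ is adjacent to neither $s'_i$ nor $x'_i$ for $i<t$. List $D_1$ in the order $\prec$, and insert each $s'_t$ at the place where $x'_t$ would stand. Each $s'_t$ has an earlier neighbor in $D_1$ and is the first neighbor of $x'_t$ in this list. By Lemma 3, there are at most $3k$ pairs.

To get the tree, take the arcs of the skeleton and the arcs $s'_t\to x'_t$. Then attach each $s'_t$, and the first vertex of each of the $q$ paths, to an earlier neighbor in $D_1$. Every leaf other than $r$ is some $s_j$ or some $x'_t$. ∎

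**Lemma 5** *Let $k=\kappa(G,r)$ and $m\ge1$. There are $n^{O(k+m)}$ skeletons with root $r$ and at most $m$ paths, and they can be listed in time $n^{O(k+m)}$.*

**Proof.** Fix the first and the last vertex of each path; there are $n^{O(m)}$ choices. The tails are the components that remain after the first vertices are deleted. So a skeleton is now determined by its vertex set and by the second vertices of its paths. It thus suffices to count vertex sets. For each such set $D$, fix one skeleton and one order in which it can be built.

For two such sets $D$ and $D'$, an *ear* is a maximal subpath of a path of $D'$ that lies outside $D$. On that path, each ear is preceded and followed by vertices of $D$, its *attachments*. Let $e(D,D')$ be the number of ears. Then $e(D,D')=0$ if and only if $D'\subseteq D$. We claim that
$$e(D,D')\le d:=2k+3m.\tag{3}$$

To prove (3), select the 2nd, 4th, 6th, … ear on each path of $D'$. This selects at least $(e(D,D')-m)/2$ ears $K_j$. Together with their attachments, they lie in the tails of $D'$ and form disjoint induced paths with no edges between them.

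Let $x_j$ be the attachment of $K_j$ that is later in the order of $D$. It is not a first vertex, so its only earlier neighbor in $D$ is its predecessor $a_j$ on its path of $D$. The vertices $a_j$ are distinct. None of them is an attachment of a selected ear, since these attachments are pairwise non-adjacent.

Give each vertex of $D\setminus\{r\}$ a parent: its predecessor if it has one, and any earlier neighbor otherwise. Discard $K_j$ if $a_j$ is $r$ or is the parent of a first vertex. This discards at most $m$ ears.

For each remaining $j$, modify the order of $D$ as follows. Remove $a_j$ from its place. Immediately before $x_j$, insert $K_j$, traversed towards $x_j$, and then $a_j$. The result is a search order of its vertex set, because $x_j$ is the only child of $a_j$, and attachments are not moved.

Let $b_j$ be the last inserted vertex of $K_j$, and let $R_j$ be the set of vertices before $b_j$. Both $a_j$ and $b_j$ have neighbors in $R_j$, and $x_j$ has none. Sorted by the position of $x_j$, these data form a diamond chain. By Lemma 2, $(e(D,D')-m)/2-m\le k$, which is (3).

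Now introduce a variable $z_{uv}$ for each ordered pair of distinct vertices, and put
$$F_D(z)=\prod_{i=1}^{d}\Big(\sum_{u\in D,\ v\notin D}z_{uv}-i\Big).$$
At the indicator vector of the arcs of $D'$, the inner sum equals $e(D,D')$. By (3), $F_D$ is non-zero at this vector exactly when $D'\subseteq D$. When the sets are sorted by size, the matrix of these values is triangular with a non-zero diagonal. So the polynomials $F_D$ are linearly independent, and their number is at most
$$\binom{n^2-n+d}{d}\le n^{2d}.$$

To list the skeletons, generate them by increasing size, trying all steps of Definition 5 and removing duplicates. ∎

**Lemma 6** *In the setting of Lemma 4, some spanning tree of $G$ that agrees with $\prec$ can be computed in polynomial time from the tree on $D$ and a record of $O(k)$ symbols, each a vertex or a separator. The order $\prec$ is not needed for this computation.*

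**Proof.** We describe a procedure that knows $\prec$, and then show that a short record suffices to replay it. The words "ancestor", "child", and "leaf" refer to the tree on $D$.

The vertices of $D$ keep their parents. Let $U\subseteq V\setminus D$ be the set of vertices that have no parent yet; a vertex leaves $U$ as soon as it gets one. The procedure works in rounds. Between rounds, it maintains a connected set $R$ such that:

- $R\cap D$ is closed under taking ancestors;
- no vertex of $U$ lies in $R$ or has a neighbor in $R$.

Initially $R=\{r\}$, and $r$ becomes the parent of its neighbors outside $D$.

To *sweep to* $d\in D$ means to go along the tree path from $r$ to $d$, making each vertex the parent of all its neighbors still in $U$. Call $b\in D$ *dangerous* if some $x\in U$ with $x\prec b$ is adjacent to $b$ but to no proper ancestor of $b$. A sweep that meets no dangerous vertex assigns only earlier parents. Since $U$ only shrinks, no vertex can become dangerous.

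If no vertex is dangerous, sweep to all leaves and stop. This empties $U$, since every vertex of $U$ has a neighbor in $D$.

*One round.* Otherwise, let $b$ be the earliest dangerous vertex. Sweep to its parent, and put $Y=\{b\}$. Then repeat the following for $t=1,2,\dots$, where $W$ is the current set of vertices of $U$ with a neighbor in $Y$.

- If no vertex of $W$ precedes $b$, give each vertex of $W$ a neighbor in $Y$ as its parent, and end the round.
- Otherwise, perform *step $t$*. Let $y_t$ be the earliest vertex of $W$, and make it the parent of its neighbors in $W$. Choose an earlier neighbor $a_t\in D$ of $y_t$, and a root-to-leaf path through $a_t$. Let $d_t$ be the last vertex of this path that precedes $b$. Sweep to $d_t$, and add $y_t$ to $Y$.

Since $a_t\prec y_t\prec b$, the sweep in step $t$ passes through $a_t$ and removes $y_t$ from $U$.

Each parent assigned in the round precedes the vertex it is assigned to. For sweeps, this holds because they meet only vertices that precede $b$. For $y_t$, it holds because $y_t$ is earliest in $W$. At the end of the round, it holds because $y\preceq b\prec v$ for all $y\in Y$ and $v\in W$.

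Every round has at least one step, since a vertex witnessing that $b$ is dangerous survives the initial sweep.

Let $S_0,S_1,\dots$ be the *segments* of the round: the parts of the successive swept paths that lie neither in $R$ nor in a previous segment. At the end of the round, we replace $R$ by
$$R'=R\cup Y\cup S_0\cup S_1\cup\cdots.$$
This preserves the stated properties of $R$.

*There are at most $18k$ steps in total.* Call step $t$ *branching* if $S_t$ contains a vertex with at least two children. The segments of all rounds are disjoint, and there are at most $12k$ leaves other than $r$. So at most $12k$ steps are branching. To bound the other steps, we build, round by round, an auxiliary search order of $R$ together with a fork sequence.

First, $Y$ induces a tree. Indeed, put $y_0=b$. Each $y_t$ with $t\ge1$ has a neighbor among $y_0,\dots,y_{t-1}$. If it had two such neighbors $y_i$ and $y_j$, with $i<j<t$, then it would have been in $W$ at step $j$, and would have left $U$ at that step.

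So $Y$ is bipartite. We can therefore choose a set $J$ containing at least half of the non-branching steps of the round, such that the vertices $y_t$, $t\in J$, are pairwise non-adjacent.

Since $y_t$ was still in $U$ at step $t$, it has no neighbor in $R\cup S_0\cup\dots\cup S_{t-1}$. In particular, $a_t\in S_t$. Let $s_t$ be the first neighbor of $y_t$ on $S_t$. Form a list $\rho$ from the auxiliary order of $R$, followed by $S_0,S_1,\dots$, where $S_t$ is cut off after $s_t$ for each $t\in J$. We check the assumptions of Lemma 3 for $H=G[R']$ and the pairs $(s_t,y_t)$, $t\in J$.

1. Let $t\in J$. The only possible child of a vertex of $S_t$ outside $S_t$ is the unique child of $d_t$. By the choice of $d_t$, this child does not precede $b$, so it is in no segment of the round. Hence every listed vertex of a segment has its tree parent earlier in $\rho$, and this parent is not one of the selected $s_t$.
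2. We have just seen that $s_t$ is the first neighbor of $y_t$ in $\rho$.
3. We can go from $y_t$ to $b$ inside $Y$, and then to $r$ through $R\cup S_0$. This avoids $s_t$.

Lemma 3 extends the auxiliary order to $R'$ and gives a fork sequence of length at least $|J|/3$. It can be appended to the sequence of the previous rounds, since that sequence lies in $R$, where the $y_t$ have no neighbors.

Summing over the rounds, we get $\sum|J|/3\le k$. So at most $6k$ steps are non-branching, and there are at most $18k$ steps in total.

*The record.* For each round, record $b,y_1,d_1,y_2,d_2,\dots$, followed by a separator. This takes $O(k)$ symbols. Make the choices of a neighbor in $Y$, and of the order of the final sweeps, by a fixed numbering of $V$. Then the record and the tree on $D$ determine every assignment. ∎

**Proof of Theorem 2.** Fix the root $r$; there are $n$ choices.

*Graphs without a cut vertex.* Let $k=\kappa(G,r)$. If $k=0$, Lemma 4 gives $D=\{r\}$, and the star centered at $r$ is the only tree needed.

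If $k\ge1$, list all skeletons with at most $9k+1$ paths. For each, try all choices of the $O(k)$ further vertices and missing parents in Lemma 4, and all records in Lemma 6. Keep the outputs that are spanning trees rooted at $r$. By Lemmas 4–6, this gives at most $n^{Ck}$ trees, and every search order with root $r$ agrees with one of them.

*General graphs.* For each block $B$ of $G$ (a bridge counts as a block), let $r_B$ be its vertex nearest to $r$. For $v\in B\setminus\{r_B\}$, the path $v,f(v),f(f(v)),\dots$ stays in $B$ until it reaches $r_B$. So a search order of $G$ with root $r$ restricts to a search order of $B$ with root $r_B$. It therefore suffices to combine the trees of the blocks in all possible ways.

This gives at most $n^{C\sum_B\kappa(B,r_B)}$ trees, so we need the inequality
$$\sum_B\kappa(B,r_B)\le\kappa(G,r).$$
To prove it, concatenate optimal search orders of the blocks, moving away from $r$ and omitting repeated roots. This preserves $f$ on each $B\setminus\{r_B\}$. If $(s,x)$ is a fork in $B$, then $x$ is not adjacent to $r_B$. Hence $x$ has no neighbor among the vertices listed before $B\setminus\{r_B\}$, and the fork sequences of the blocks concatenate.

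*Computing the fork numbers.* To test whether $\kappa(B,r_B)\ge k$, try all pairs $(s_j,x_j)$, $j\le k$, that avoid the root and satisfy the adjacency conditions of Definition 3. Also try all neighbors $u_j$ of $s_j$ and all neighbors $c_j\ne s_j$ of $x_j$. We need a search order in which $u_j\prec c_j$, $c_1\preceq\dots\preceq c_k$, and $c_j$ precedes all other neighbors of $x_j$.

Such precedence conditions can be tested greedily (cf. [13]), because a vertex that may be listed next remains available until it is listed. Trying $k=1,2,\dots$ until the test fails takes time $n^{O(\kappa(G)+1)}$.

The remaining assertions follow from Lemma 1. ∎

**Proof of Theorem 3.** Let $r$ be the common vertex. By (1), $\kappa(G)\le k$. The vertices opposite to $r$, each with its two neighbors, give a diamond chain of length $k$, so $\kappa(G)=k$. There are $n(2\ell)^k$ rooted spanning trees, which gives the upper bound on $\lambda(G)$.

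Let $v_{j,1},\dots,v_{j,2\ell-1}$ be the other vertices of the $j$-th cycle, in order, and put $z=1/(n-k)$. Consider the polytope of distributions with
$$p(r)=p(v_{j,2a})=z,\qquad p(v_{j,2a-1})=z(1-u_{j,a}),\qquad u_{j,a}\ge0,\qquad\sum_{a=1}^{\ell}u_{j,a}=1.$$
If some vector $u_j$ has two positive entries, then the level set $\{p\ge z\}$ is disconnected. If all $u_j$ are unit vectors, then $p$ is unimodal. So this polytope contains exactly $\ell^k$ unimodal distributions, and the midpoint of any two is not unimodal. Thus $\lambda(G)\ge\ell^k$.

Now let $\Gamma$ be any graph on $\{1,\dots,\ell\}$. Add the constraints $u_{i,a}+u_{j,b}\le1$ for all $i\ne j$ and all $a,b$ that are equal or non-adjacent in $\Gamma$. A unimodal solution exists if and only if $\Gamma$ has a clique of size $k$. Under ETH, this cannot be decided in time $\varphi(k)\ell^{o(k)}$ for any computable $\varphi$ [7]. ∎

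## 4 On Closed Classes, Unbounded Fork Number Makes the Problem NP-Hard

Two routine operations on a model are discarding impossible values and merging neighboring values into one bin. They lead to a standard closure condition.

**Definition 6** *A class $\mathcal G$ of connected graphs is* closed under induced minors *if it is closed under isomorphism, under passing to connected induced subgraphs, and under contracting edges.*

**Theorem 4** *Let $\mathcal G$ be closed under induced minors.*

- *If $\kappa$ is bounded on $\mathcal G$, then $\lambda(G)$ is polynomially bounded on $\mathcal G$, and the unimodal interval probability problem on $\mathcal G$ is solvable in polynomial time.*
- *Otherwise, $\lambda(G)=2^{\Omega(n)}$ for infinitely many $G\in\mathcal G$, the problem on $\mathcal G$ is strongly NP-complete, and the strict problem on $\mathcal G$ is strongly NP-hard.*

*Comment.* By (1), the first case includes graphs of bounded independence number, and graphs with boundedly many independent cycles. We do not assume that membership in $\mathcal G$ is decidable.

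For classes with no closure property, we use the following *non-uniform ETH*: there is a $c>0$ such that, for all large $k$, no Boolean circuit of size at most $2^{ck}$ decides the satisfiability of 3-CNF formulas with $k$ variables.

**Theorem 5** *Assume non-uniform ETH. For every class $\mathcal G$ of connected graphs, the following are equivalent:*

1. *the unimodal interval probability problem on $\mathcal G$ is solvable in time $2^{(\log L)^{O(1)}}$;*
2. *$\kappa(G)\le(\log n)^{O(1)}$ on $\mathcal G$;*
3. *$\lambda(G)\le2^{(\log n)^{O(1)}}$ on $\mathcal G$.*

**Proof of Theorem 4.** The first part follows from Theorem 2, and membership in NP follows from Lemma 1.

Let $\kappa$ be unbounded on $\mathcal G$. By Theorem 1, it suffices to construct, in time polynomial in $k$, a graph in $\mathcal G$ with $O(k)$ vertices and a clean fork sequence of length $k$. We use Ramsey's theorem to find such graphs that follow one fixed finite pattern.

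A subsequence of a fork sequence is a fork sequence. A sequence of length $k^2$ has either $k$ forks with the same $f(x_j)$, or $k$ forks with distinct $f(x_j)$. So at least one of the following two cases occurs.

*Case 1: there are arbitrarily long sequences in which all $f(x_j)$ equal one vertex $c$.*

Contract the vertices before $c$ to one vertex $r$. Delete all vertices except $r$, $c$, and the $s_j,x_j$. Then:

- $r$ is adjacent to $c$ and to all $s_j$, but to no $x_j$;
- $x_j$ is adjacent to $c$ and $s_j$, but to no $x_i$, and to no $s_i$ with $i<j$.

Three types of pairs remain undetermined: $cs_j$, $s_is_j$, and $x_is_j$ with $i<j$. By Ramsey's theorem, we may pass to a subsequence in which, for each type, either all pairs are edges or none is. There are eight such patterns, and one of them occurs in $\mathcal G$ for every length.

If the pairs $x_is_j$ are non-edges, then a search order starting with $r,c$ makes the pairs $(s_j,x_j)$ a clean fork sequence. If they are edges, take the pattern of length $2k$. The triples $(s_{2j-1},s_{2j},x_{2j-1})$ then form a diamond chain of length $k$, where $R_j$ consists of $r$ and the previous triples. Lemma 2 applies.

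*Case 2: there are arbitrarily long sequences with distinct $f(x_j)$.*

Such a sequence gives a diamond chain, with
$$a_j=s_j,\qquad b_j=f(x_j),\qquad R_j=\{v:v\prec b_j\}\cup\{s_i,x_i:i<j\}.$$

*Making the chains small.* For a given $k$, take a graph in $\mathcal G$ with a diamond chain of length $k$ and with the fewest vertices. In it, take such a chain with the smallest $\sum|R_j|$.

The set $R_1$ and all components of $G[R_j\setminus R_{j-1}^+]$ are single vertices, since otherwise we could contract them. For each $j$, there are at most two such components. Indeed, two suffice to give $a_j$ and $b_j$ neighbors in $R_j$, and any other could be removed from $R_j$ without disconnecting it. Hence $|R_j^+|\le5j$ for all $j$.

For each length, there are only finitely many such chains up to isomorphism. By König's lemma, there is an infinite graph $G_\infty$ with an infinite diamond chain whose sets $R_j^+$ are finite, cover $G_\infty$, and induce graphs in $\mathcal G$.

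*Splitting the chain into cells.* Search $G_\infty$ as in Lemma 2. Let $A_j$ and $A'_j$ be the paths from the root to $f(a_j)$ and to $f(b_j)$ in the tree defined by $f$. They are increasing and lie in $R_j$.

By a diagonal argument, there are an infinite index set $N$ and vertex sets $A,A'$ such that, for all $i<j$ in $N$,
$$A_j\cap R_i^+=A\cap R_i^+,\qquad A'_j\cap R_i^+=A'\cap R_i^+.\tag{4}$$

Let $i<j$ be in $N$. The set $R_j\setminus R_i^+$ is an interval of the search order. So each of $A_j$ and $A_j'$ meets it in a path or not at all. By (4), applied with a larger index, the same holds for $A$ and $A'$. Thus at most four components of $G_\infty[R_j\setminus R_i^+]$ meet $A\cup A'\cup A_j\cup A'_j$. Let the *cell* $C(i,j)$ be the list of these components, sorted by their earliest vertices and followed by $\{a_j\},\{b_j\},\{x_j\}$.

For $i_0<\dots<i_k$ in $N$, let $Z$ be the union of $R_{i_0}^+$ and of all members of the cells $C(i_{t-1},i_t)$. Then $Z$ contains $(A\cup A')\cap R_{i_k}^+$. By (4), it also contains $A_{i_t}$ and $A'_{i_t}$ for every $t$.

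It follows that each $Z\cap R_{i_t}$, $t\ge1$, is connected. Indeed, every component that we kept meets a path to the root inside this set, and the earlier triples $a,b,x$ are attached to the ends of such paths. The set also contains $f(a_{i_t})$ and $f(b_{i_t})$.

In $G_\infty[Z]$, contract $R_{i_0}^+$ to a root vertex, and contract each member of each cell to a single vertex. The resulting graph $G(i_0,\dots,i_k)$ belongs to $\mathcal G$ and has at most $7k+1$ vertices. The images of the sets $Z\cap R_{i_t}$ form a diamond chain of length $k$ in it.

*Making the cells uniform.* Color each 5-element subset $\{i_0<\dots<i_4\}$ of $N$ by the graph $G(i_0,\dots,i_4)$, with its non-root vertices labeled by their cells and their positions in the cells. There are finitely many colors. By the infinite Ramsey theorem, some infinite subset of $N$ is monochromatic.

Take all indices from this subset. Then the common color determines:

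- the graph inside a cell;
- the edges between consecutive cells, from cells 1 and 2 of the color;
- the edges between non-consecutive cells, from cells 1 and 3;
- the edges from the root to the first cell and to any later cell, from cells 1 and 2, respectively.

So $G(i_0,\dots,i_k)$ and its diamond chain can be written down from a fixed finite table, in time polynomial in $k$. Lemma 2 gives the clean fork sequence. ∎

**Proof of Theorem 5.** Conditions 2 and 3 are equivalent by Theorems 1 and 2. Condition 2 implies condition 1 by Theorem 2.

Assume condition 1. Take $G\in\mathcal G$, and put $k=\kappa(G)\le n$. Theorem 1 converts a 3-CNF formula with $k$ variables and no repeated clauses into an instance on $G$ of length $n^{O(1)}$. Hard-wire $G$, a search order, and a longest fork sequence into a circuit that performs this conversion and then simulates the algorithm. This circuit decides satisfiability and has size $2^{(\log n)^{O(1)}}$. Non-uniform ETH then gives $k\le(\log n)^{O(1)}$. ∎

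## 5 Strict Unimodality Can Be Hard Where Unimodality Is Easy

On grids, both versions of the problem are NP-hard [6]. On general graphs, they behave differently.

**Theorem 6** *On connected graphs with $\alpha(G)\le2$, a class closed under induced minors, the unimodal interval probability problem is solvable in polynomial time, while the strict problem is strongly NP-hard.*

**Proof.** Neither deletion nor contraction increases $\alpha$. By (1), $\kappa\le1$ on this class, so Theorem 2 applies.

For hardness, take a clique on $r,a_1,b_1,\dots,a_k,b_k$ and a clique on $x_1,\dots,x_k$. Join each $x_j$ to $a_j$ and $b_j$. For $t\in[0,1]^k$, put
$$g_t(r)=4,\qquad g_t(x_j)=2,\qquad g_t(a_j)=3t_j,\qquad g_t(b_j)=3(1-t_j).$$
The vertex $r$ is always a mode, and $a_j,b_j$ never are. The vertex $x_j$ is a mode exactly when $t_j\in[1/3,2/3]$.

Put $z=p(r)/4$ and $\tau_j=p(a_j)/3$. Require $p(x_j)=2z$ and $p(a_j)+p(b_j)=3z$, and add the clause constraints from the proof of Theorem 1. By the same rounding argument, a strictly unimodal solution exists if and only if the formula is satisfiable. ∎

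## Informal Open Questions

For classes with no closure property, we have characterized only quasi-polynomial solvability. Under a similar hypothesis, is polynomial solvability on such a class equivalent to a polynomial bound on $\lambda(G)$? Also, Theorem 6 suggests that strict unimodality needs a different parameter, one that accounts for ties between neighbors. We do not know what this parameter is.

## References

[1] N. Alon, Neighborly families of boxes and bipartite coverings, In: R. L. Graham and J. Nešetřil (eds.), *The Mathematics of Paul Erdős II*, Springer, Berlin, 1997, pp. 27–31.

[2] M. Assif P K and Y. Baryshnikov, *Minimal unimodal decomposition is NP-hard on graphs*, arXiv:2510.05944, 2025.

[3] E. Balas and C. S. Yu, On graphs with polynomially solvable maximum-weight clique problem, *Networks*, 1989, Vol. 19, pp. 247–253.

[4] Y. Baryshnikov and R. Ghrist, *Minimal unimodal decompositions on trees*, arXiv:1806.09673, 2018.

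[5] J. Beisegel, C. Denkert, E. Köhler, M. Krnc, N. Pivač, R. Scheffler, and M. Strehler, The recognition problem of graph search trees, *SIAM Journal on Discrete Mathematics*, 2021, Vol. 35, pp. 1418–1446.

[6] D. J. Berleant, O. Kosheleva, V. Kreinovich, and H. T. Nguyen, Unimodality, independence lead to NP-hardness of interval probability problems, *Reliable Computing*, 2007, Vol. 13, No. 3, pp. 261–282.

[7] J. Chen, X. Huang, I. A. Kanj, and G. Xia, Strong computational lower bounds via parameterized complexity, *Journal of Computer and System Sciences*, 2006, Vol. 72, pp. 1346–1367.

[8] R. Impagliazzo and R. Paturi, On the complexity of k-SAT, *Journal of Computer and System Sciences*, 2001, Vol. 62, pp. 367–375.

[9] M. Lubin, J. P. Vielma, and I. Zadik, Mixed-integer convex representability, *Mathematics of Operations Research*, 2022, Vol. 47, pp. 720–749.

[10] J. Matoušek and P. Valtr, On visibility and covering by convex sets, *Israel Journal of Mathematics*, 1999, Vol. 113, pp. 341–379.

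[11] M. Milanič and N. Pivač, *A tame vs. feral dichotomy for graph classes excluding an induced minor or induced topological minor*, arXiv:2405.15543, 2024.

[12] T. Nguyen, A. Scott, and P. Seymour, *Induced paths in graphs without anticomplete cycles*, arXiv:2212.01089, 2022.

[13] R. Scheffler, Linearizing partial search orders, *Proceedings of the 48th International Workshop on Graph-Theoretic Concepts in Computer Science WG 2022*, Springer, 2022.
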